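\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\centerline{\large\bf Tail Adversarial Stability Implies the Functional}
\centerline{\large\bf Central Limit Theorem for Tail Empirical Processes}
\centerline{Claude. Autonomous unpublished manuscript}

\begin{abstract}
The tail adversarial stability condition $\mathr{}\mathrm{TAS}_2$ is known to give a central limit theorem for the number of exceedances of one threshold. We prove that the same condition, with nothing added, gives a Dvoretzky--Kiefer--Wolfowitz type maximal inequality and the weighted functional central limit theorem for the tail empirical process, along every intermediate sequence of thresholds. This settles a problem left open by Bai and Zhang. No mixing, density or regular variation is assumed, and the dependence may decay arbitrarily slowly in time. The condition is sharp up to the power of a logarithm. Since blocking is unavailable, the proof rests on a new concentration inequality that extends Finner's inequality to nested events. Applications to high quantiles and the Hill estimator are given.
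\end{abstract}

\section{Introduction}
Most estimators in extreme value statistics are functionals of the tail empirical process, so a functional central limit theorem for that process handles them all at once. For time series, such theorems are usually derived from a mixing rate, a choice of block lengths and moment bounds for clusters of exceedances; see \citet{Drees}, \citet{Rootzen} and \citet[Chapter 9]{KS}. For the ordinary empirical process, we refer to \citet{DMR95} and \citet{DKMW} for mixing sequences, and to \citet{BHS}, \citet{Dedecker} and \citet{DMR13} for non-mixing sequences. All of these require a rate of decay of the dependence in time. The approach of \citet{Wu08} and \citet{PR} through functional dependence requires smooth conditional distributions.

\citet{Zhang21} proposed tail adversarial stability (TAS) as a replacement for such collections of assumptions. Let $\theta(j)$ bound the conditional probability that a high exceedance disappears when the innovation $j$ steps earlier is resampled. The condition $\mathrm{TAS}_2$ asks that $\sum_j\theta(j)^{1/2}<\infty$. It is a tail version of the stability condition of \citet{Wu05}, and it yields a central limit theorem at one threshold. Conditions of this type have since been used for tail autocorrelations \citep{Zhang22} and tail index estimation \citep{Cao}. \citet{BZ} verified them for linear, stochastic volatility and max-linear models, and in their Section 7.3 left the functional limit theorem open. The closest uniform result we know is that of \citet{ZWG}, who control oscillations near a high quantile under further assumptions on conditional densities and their derivatives.

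Two features of $\mathrm{TAS}_2$ stand in the way of the usual proofs. First, it constrains one threshold at a time, whereas the coefficients of \citet{Dedecker}, for instance, have the supremum over thresholds inside the expectation. Second, it is unchanged when the lags are permuted. It therefore gives no rate at which distant blocks of observations become independent (Example \ref{Exa}).

We show that $\mathrm{TAS}_2$ is nevertheless sufficient. Writing $\bar F$ for the marginal survival function, we prove that
\[
\E\sup_{z\ge x}\Big|\sum_{t=1}^n\{1(X_t>z)-\bar F(z)\}\Big|\le C\{n\bar F(x)\}^{1/2}
\]
for all $n$ and all $x$ in the tail (Theorem \ref{Thm:max}). This is the order of magnitude for independent data \citep{DKW}. We then obtain the weighted functional central limit theorem whenever the expected number of exceedances tends to infinity (Theorem \ref{Thm:fclt}). If the condition is imposed at all levels, the result is Donsker's theorem for the ordinary empirical process.

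The proof has two main ideas. The first is to chain only the \emph{deficits} of observations in small intervals, which avoids counting a large cluster once at every scale. The second is a concentration inequality (Lemma \ref{Lem:nested}). By the inequality of \citet{Finner}, a sum of functions of independent variables concentrates well if each variable enters few summands; see \citet{GLSS}. We show that one need only count the summands that have passed an earlier test. Some further devices are borrowed. Approximation with private copies of the innovations follows \citet{BHS}, and telescoping over scales follows \citet{LXW}. Partitions adapted to the dependence appear in \citet{Dedecker}, and discarding inconvenient summands is in the spirit of \citet{JR}.

Section \ref{sec:tas} recalls the TAS condition. Section \ref{sec:conc} proves the concentration inequality, and Section \ref{sec:main} the main results. Section \ref{sec:sharp} shows sharpness, Section \ref{sec:app} gives statistical applications, and Section \ref{sec:end} concludes.

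\section{Tail Adversarial Stability}\label{sec:tas}
Let $(e_t)_{t\in\mathbb Z}$ be independent and identically distributed (i.i.d.) random elements, and let
\begin{equation}\label{eq:model}
X_t=g(e_t,e_{t-1},\ldots)
\end{equation}
for a measurable real function $g$. A star indicates that $e_0$ has been replaced by an independent copy. Put $\bar F(z)=\pr(X_0>z)$ and
\[
\theta_y(j)=\sup_{z\ge y:\ \bar F(z)>0}\pr(X_j^*\le z\mid X_j>z).
\]
The process is $\mathrm{TAS}_q$ if $\sum_j\theta_y(j)^{1/q}<\infty$ for some $y$ with $\bar F(y)>0$. We allow $y=-\infty$. Except in Section \ref{sec:sharp} we assume $\mathrm{TAS}_2$, fix such a $y$, and write
\[
\theta(0)=1,\qquad\theta(j)=\theta_y(j)\ \ (j\ge1),\qquad\Theta=\sum_{j\ge0}\theta(j)^{1/2}<\infty .
\]

To accommodate atoms, adjoin to each $e_t$ an independent uniform variable $\zeta_t$, and set
\[
U_t=\bar F(X_t)+\zeta_t\{\bar F(X_t-)-\bar F(X_t)\}.
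\]
Then $U_t$ is uniform on $[0,1]$, and for all $z$,
\begin{equation}\label{eq:sandwich}
1\{U_t<\bar F(z)\}\le1(X_t>z)\le1\{U_t\le\bar F(z)\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:tasU}
\pr(U_j\le v<U_j^*)\le v\,\theta(j),\qquad 0\le v\le\bar F(y),\quad j\ge0 .
\end{equation}
Indeed, let $j\ge1$ and $v<\bar F(y)$. Given $\zeta_j$, the event $\{U_j\le v\}$ says that $X_j$ lies in an upper half-line $H\subset(y,\infty)$. The bound $\pr(X_j\in H,X_j^*\notin H)\le\theta(j)\pr(X_j\in H)$ holds by definition for open $H$, and by a limit for closed $H$. Now integrate over $\zeta_j$. The case $v=\bar F(y)$ follows by continuity, and $j=0$ is trivial.

\begin{Exa}\label{Exa}
Let the $e_t$ be unit Fr\'echet, let $0=j_0<j_1<\cdots$, and put $X_t=\max_{l\ge0}2^{-l}e_{t-j_l}$. For $y=2$ we have $\theta_y(j_l)\le2^{-l}$, and $\theta_y$ vanishes at all other lags. So the process is $\mathrm{TAS}_2$ for every choice of $(j_l)$. The covariance of $1(X_0>z)$ and $1(X_{j_l}>z)$ is at least $2^{-l}z^{-1}e^{-4/z}$. Hence no condition that prescribes a rate of decay for these covariances follows from $\mathrm{TAS}_2$.
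\end{Exa}

\section{A Concentration Inequality for Nested Events}\label{sec:conc}
Let $\xi_1,\ldots,\xi_N$ be independent random elements, let $T$ be a finite set, and let $D\in\{1,2,3\}$. For each $t\in T$ consider sets and indicator variables
\[
\emptyset=K_t^0\subset K_t^1\subset\cdots\subset K_t^D\subset\{1,\ldots,N\},\qquad 1=h_t^0\ge h_t^1\ge\cdots\ge h_t^D,
\]
where $h_t^d$ is a function of $(\xi_i)_{i\in K_t^d}$. We study $S=\sum_th_t^D$, with mean $\mu=\E S$. Fix weights $\omega_1,\ldots,\omega_D\ge1$ and a number $\ell\ge1$, and define
\[
n_i=\#\{t:i\in K_t^D\},\qquad
\Lambda_i=\sum_{d=1}^D\omega_d\sum_{t:\,i\in K_t^d}h_t^{d-1},\qquad
\eta=\sum_{i}n_i^2\,\E(\Lambda_i-\ell)_+ .
\]
We call $\Lambda_i$ the \emph{load} of $\xi_i$. It can be far smaller than the number $n_i$ of summands that involve $\xi_i$. The quantity $\eta$ is small if loads rarely exceed $\ell$. Finally, put $\psi_d(u)=\omega_d\log(1+u/\omega_d)$ and $\psi=\psi_1\circ\cdots\circ\psi_D$.

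\begin{Lem}\label{Lem:nested}
For every nonzero $a\ge-1/8$ there are random variables $Z$ and $W\ge0$ with $\E e^Z\le1$, $\E W^2\le\eta$ and $\pr(W\ne0)\le\eta$, such that
\[
\psi(a)S\le a\mu+4\ell Z+|\psi(a)|W .
\]
\end{Lem}
\begin{proof}
Let $\F_i=\sigma(\xi_1,\ldots,\xi_i)$ and $x_t^d(i)=\E(h_t^d\mid\F_i)$. Define recursively
\[
u_t^D=ax_t^D,\qquad u_t^{d-1}=x_t^{d-1}\,\psi_d(u_t^d/x_t^{d-1}),
\]
with $u_t^{d-1}=0$ when $x_t^{d-1}=0$. Put $a_D=a$ and $a_{d-1}=\psi_d(a_d)$, so that all $a_d\ge-1/6$. Since $x_t^d\le x_t^{d-1}$, induction shows that $u_t^d$ lies between $0$ and $a_dx_t^d$. The map $(x,u)\mapsto x\psi_d(u/x)$ is jointly concave and nondecreasing in $u$. By Jensen's inequality and induction, every $u_t^d$ is therefore a supermartingale. Also $u_t^0(N)=\psi(a)h_t^D$, and $u_t^0(0)\le a\E h_t^D$ because $\psi_d(u)\le u$. With $\Delta_i=\sum_t\{u_t^0(i)-u_t^0(i-1)\}$ we obtain
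\[
\psi(a)S-a\mu\le\sum_i\Delta_i,\qquad\E(\Delta_i\mid\F_{i-1})\le0,\qquad|\Delta_i|\le n_i|\psi(a)| .
\]

Suppose $i\in K_t^d\setminus K_t^{d-1}$. By independence, $x_t^0,\ldots,x_t^{d-1}$ do not change at step $i$. If $x_t^{d-1}=0$, neither does $u_t^0$. Otherwise the increment of $u_t^{d-1}$ is $\omega_dx_t^{d-1}\log\rho_t$, where
\[
\rho_t=\frac{\omega_dx_t^{d-1}+u_t^d(i)}{\omega_dx_t^{d-1}+u_t^d(i-1)}>0,\qquad\E(\rho_t\mid\F_{i-1})\le1 .
\]
During this step $u_t^0$ is a concave nondecreasing function of $u_t^{d-1}$, with slope at most $(6/5)^2<2$. Bounding this function by its tangent and summing over $t$ gives
\[
\Delta_i\le\sum_t\alpha_t\log\rho_t,\qquad\sum_t\alpha_t\le2\,\E(\Lambda_i\mid\F_{i-1}),
\]
with $\F_{i-1}$-measurable coefficients $\alpha_t\ge0$.

Call step $i$ good if $\E(\Lambda_i\mid\F_{i-1})\le2\ell$, and bad otherwise. At a good step the weighted arithmetic--geometric mean inequality yields
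\[
e^{\Delta_i/(4\ell)}\le1+\sum_t\frac{\alpha_t}{4\ell}(\rho_t-1),
\]
and the right side has conditional mean at most one. Hence $Z=(4\ell)^{-1}\sum_{i\text{ good}}\Delta_i$ satisfies $\E e^Z\le1$. The sum over bad steps is at most $|\psi(a)|W$, where
\[
W=|\psi(a)|^{-1}\Big|\sum_{i\text{ bad}}\{\Delta_i-\E(\Delta_i\mid\F_{i-1})\}\Big| .
\]
Step $i$ is bad with probability at most $\E(\Lambda_i-\ell)_+/\ell$, and is never bad if $n_i=0$. Orthogonality of martingale differences and a union bound give the two estimates for $W$.
\end{proof}

We use the norm $\|Y\|_{\exp}=\inf\{u>0:\E e^{|Y|/u}\le2\}$, for which $\E\max_{j\le R}|Y_j|\le\log(2R)\max_j\|Y_j\|_{\exp}$. Part (a) below is, up to a constant, the known consequence of Finner's inequality.

\begin{Cor}\label{Cor:conc}
Let all weights equal one. The following hold with an absolute constant $C$.

(a) If $D=1$ and all $n_i\le\ell$, then $\eta=0$ and $\pr(S\ge x)\le(e\mu/x)^{x/(4\ell)}$ for $x>0$.

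(b) We have $|S-\mu|\le S'+S''$, where $\|S'\|_{\exp}\le C(\sqrt{\ell\mu}+\ell)$ and $\|S''\|_2\le2\sqrt\eta$.

(c) Let $S_1,\ldots,S_R$ be such sums with the same $\ell$, and let $\mu,\eta$ be upper bounds valid for each of them. Then
\[
\E\max_jS_j\le C\{\mu+\ell\log(1+R\mu/\ell)+\ell R\eta+\sqrt{R\eta}\}.
\]
\end{Cor}
\begin{proof}
We may assume $\mu>0$. In (a) we have $\Lambda_i=n_i$. The bound is trivial for $x\le\mu$; otherwise take $a=x/\mu-1$ and apply Markov's inequality to $e^Z$.

For (b), note that $a-\psi(a)\le Ca^2$ and $|\psi(a)|\ge|a|/2$ when $|a|\le1/8$, and that $\|Z_+\|_{\exp}\le1$. Apply the lemma with $a=\pm\min\{1/8,(\ell/\mu)^{1/2}\}$.

For (c) take $a=1$ and put $Y_j=Z_j+\mu/(4\ell)$. Then $\psi(1)S_j\le4\ell Y_j+\psi(1)W_j$. In particular $Y_j\ge0$ when $W_j=0$, so $\E e^{(Y_j)_+}\le e^{\mu/(4\ell)}+\eta$. By Jensen's inequality,
\[
\exp\{\E\max_j(Y_j)_+\}\le1+R(e^{\mu/(4\ell)}-1+\eta)\le e^{\mu/(4\ell)}(1+R\mu/\ell)(1+R\eta).
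\]
It remains to note that $\E\max_jW_j\le\sqrt{R\eta}$.
\end{proof}

\section{The Tail Empirical Process}\label{sec:main}
\subsection{Basic Setup}
From now on $C$ denotes constants that depend only on an upper bound for $\Theta$, and $C_A$ may also depend on a parameter $A>0$. Let $\D=\{1,2,4,\ldots\}$. Fix a set $T\subset\mathbb Z$ of $n$ time points and $0<p\le\bar F(y)$, and put
\[
k=np,\qquad V_t=U_t/p,\qquad G(s)=\sum_{t\in T}1(V_t\le s)-ks,\quad 0\le s\le1 .
\]
For $I=(s,s']$ we write $G(I)=G(s')-G(s)$ and $|I|=s'-s$.

We rank the lags by influence. Choose sets $\mathcal J_1\subset\mathcal J_2\subset\cdots$ such that $\mathcal J_m$ consists of $m$ lags with the largest values of $\theta$, and let
\[
r_m=2\sum_{j\notin\mathcal J_m}\theta(j),\qquad\sigma_m=(mr_m)^{1/2}.
\]
Then
\begin{equation}\label{eq:sigma}
r_m\le C/m,\qquad\sum_{m\in\D}\sigma_m\le C .
\end{equation}
To see this, let $\theta_{(m)}$ be the $m$-th largest value of $\theta$ and put $c_m=m\theta_{(m)}^{1/2}$. We have $c_m\le\Theta$, which gives the first bound. The second follows from $\sum_{m\in\D}c_m\le2\Theta$ and $\sigma_m\le\sqrt2\sum_{l\ge0}2^{-l/2}c_{2^lm}$.

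Give each $t$ its own independent sequence $e_t'=(e'_{t,j})_{j\ge0}$ of i.i.d.\ copies of $e_0$. Define $V_t^m$ as $V_t$, with $e_{t-j}$ replaced by $e'_{t,j}$ for all $j\notin\mathcal J_m$, and put $V_t^\infty=V_t$. Each $V_t^m$ has the law of $V_t$. We regard the $e_i$ and the $e_t'$ as independent coordinates. Then $V_t^m$ is a function of a set $B_t^m$ of $m+1$ coordinates. These sets increase with $m$, and \emph{each coordinate belongs to $B_t^m$ for at most $m$ values of $t$.} When we apply Section \ref{sec:conc} at scales $m^1\le\cdots\le m^D$, we mean that $K_t^d=B_t^{m^d}$. Weights equal one unless stated otherwise.

By \eqref{eq:tasU}, resampling the innovation at lag $j$ changes $1(V_t\le s)$ with probability at most $2p\theta(j)$. Resampling one innovation at a time gives
\begin{equation}\label{eq:cross}
\pr\{1(V_t^m\le s)\ne1(V_t^M\le s)\}\le pr_m,\qquad m\le M\le\infty,\quad0\le s\le1 .
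\end{equation}
Infinitely many replacements are justified by approximating the indicator in $L^1$ by functions of finitely many innovations.

If $Y_t$ is of the form \eqref{eq:model}, the inequality of \citet{ES} and the triangle inequality give
\begin{equation}\label{eq:ES}
\mathrm{var}\Big(\sum_{t\in T}Y_t\Big)\le n\Big(\sum_{j\ge0}\|Y_j-Y_j^*\|_2\Big)^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:var}
\|G(I)\|_2\le2\sqrt k\sum_{j\ge0}\min\{|I|,\theta(j)\}^{1/2}.
\end{equation}

\subsection{Preparations}
We first bound the loads that will occur.

\begin{Lem}\label{Lem:load1}
Let $J\subset[0,1]$ be an interval, $T'\subset T$ and $A>0$.

(a) If $p|T'|\le2m^{3/2}$, then
\[
\pr\Big\{\sum_{t\in T'}1(V_t^m\in J)>C_A(m+p|T'||J|)\Big\}\le C_Ap|T'|m^{-A}.
\]

(b) Let $m\le M\le m^{3/2}$ and $M|J|\le3m$. Consider a nested family indexed by $T'$, with $D=2$, scales $m,M$ and $h_t^1=1(V_t^m\in J)$. Then one can take $\ell=C_Am$ with $\eta\le C_Akm^{-A}$.
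\end{Lem}
\begin{proof}
(a) Let $m'=\lceil m^{3/4}\rceil$. The sum is at most $S_1+S_2$, where $S_1$ counts the $t$ with $V_t^{m'}\in J$, and $S_2$ counts those with $V_t^{m'}\notin J$ and $V_t^m\in J$. We use Corollary \ref{Cor:conc}(a) twice. With $\ell=m'$ it gives
\[
\pr(S_1\ge e^2p|T'||J|+4m)\le p|T'|e^{1-m/m'}.
\]
By \eqref{eq:sigma} and \eqref{eq:cross}, $\E S_2/m\le C\min(p|T'|,m^{-1/4})$. So with $\ell=m$ and any integer $q\ge1$,
\[
\pr(S_2\ge4qm)\le C^qp|T'|m^{-(q-1)/4}.
\]
Take $q\ge4A+1$.

(b) Each load is at most $m$ plus a sum as in (a) with $n_i\le M$ terms. Part (a) with exponent $A+6$ gives $\E(\Lambda_i-C_Am)_+\le C_Apn_i^2m^{-A-6}$. Since $\sum_in_i\le2nM$, we get $\eta\le C_AkM^4m^{-A-6}\le C_Akm^{-A}$.
\end{proof}

For the rest of this subsection let $k\ge2^{20}$, and let $\kappa\in\D$ satisfy $\sqrt k/2<\kappa\le\sqrt k$. To a resolution $R\in\D$ with $2^{20}\le R\le k$ we attach $L\in\D$ with $L\le R^{1/20}<2L$, and the scales
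\[
m_0=\kappa/L^2,\qquad m_1=\kappa/L,\qquad m_2=\kappa L .
\]
Then $L\ge2$, $L^8\le\kappa$, $m_0\ge k^{2/5}/2$ and $m_2=L^3m_0\le m_0^{3/2}$. Given an interval $I\subset[0,1]$ with $|I|\le2/R$, let $J$ be the set of points of $[0,1]$ within distance $L^{-3}$ of $I$. Thus $|J|\le3L^{-3}$. Write
\[
f_t^m=1(V_t^m\in I),\qquad w_t^m=1(V_t^m\in J),\qquad\chi_t=w_t^{m_0}f_t^{m_2}.
\]
The indicator $\chi_t$ retains an observation that lies in $I$ at scale $m_2$ only if it was already near $I$ at scale $m_0$. The next lemma says that the retained observations do not form large clusters.

\begin{Lem}\label{Lem:load2}
If $M\le\kappa R^2$, $T'\subset T$ and $|T'|\le2M$, then for every $A>0$,
\[
\pr\Big\{\sum_{t\in T'}\chi_t>C_A(m_1+M/R)\Big\}\le C_Apk^{-A}.
\]
\end{Lem}
\begin{proof}
If $p\le R^{-2}$, then $p|T'|\le2\kappa\le2m_0^{3/2}$ and $p|T'||J|\le6m_0$. As $\chi_t\le w_t^{m_0}$ and $|T'|\le2k^{5/2}$, the claim follows from Lemma \ref{Lem:load1}(a). So assume $p>R^{-2}\ge k^{-2}$. It now suffices to get the bound $C_Ak^{-A}$ for every $A$.

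\noindent$\bullet$ Suppose $R\ge k^{1/20}$.

Apply Lemma \ref{Lem:nested} with $a=1$ to $(w_t^{m_0},\chi_t)$ at scales $m_0,m_2$. The mean is at most $4M/R$. By Lemma \ref{Lem:load1}(b) we may take $\ell=C_Am_0$ and $\eta\le C_Ak^{-A}$. If $W=0$ and $Z\le L$, the sum is at most $C_A(M/R+m_1)$. Finally $\pr(Z>L)\le e^{-L}$, and $L\ge k^{1/400}/2$.

\noindent$\bullet$ Suppose $R<k^{1/20}$.

Now $|T'|\le2k^{0.6}$ and $m_0\ge k^{0.45}/2$. With $m'=\lceil k^{1/4}\rceil$,
\[
\chi_t\le f_t^{m'}+(1-w_t^{m'})w_t^{m_0}+w_t^{m'}(1-f_t^{m'})f_t^{m_2}.
\]
Let $S_1,S_2,S_3$ be the sums of these three terms over $T'$. We have $\E S_1\le4M/R$, and $\E S_2,\E S_3\le Ck^{0.35}$ by \eqref{eq:cross}. Corollary \ref{Cor:conc}(a) gives, for every integer $q\ge1$,
\[
\pr(S_1\ge4e^2M/R+m_0)\le e^{-m_0/(4m')},\qquad\pr(S_2\ge4qm_0)\le(Ck^{-0.1})^q .
\]

For $S_3$ use Lemma \ref{Lem:nested} at scales $m',m_2$, with $h_t^1=w_t^{m'}$ and
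\[
a=k^{0.1},\qquad\omega_1=\log(1+a),\qquad\omega_2=1,
\]
so that $\psi(a)=\omega_1\log2$. Each load is at most $\omega_1m'\le Cm_0$ plus a sum of at most $m_2$ of the variables $w_t^{m'}$. That sum has mean at most $3m_0$. By Corollary \ref{Cor:conc}(a), it exceeds $3e^2m_0$ with probability at most $e^{-m_0/m'}$. Since $\sum_in_i^3\le2|T'|m_2^3$ is bounded by a power of $k$, we may take $\ell=Cm_0$ and $\eta\le C_Ak^{-A}$. Outside an event of probability $C_Ak^{-A}$ we have $W=0$ and $Z\le A\log k$, and then
\[
S_3\le\frac{Ck^{0.45}+4\ell A\log k}{\omega_1\log2}\le C_Am_0 .\qedhere
\]
\end{proof}

The following estimate of the deficits $G(I)_-=\max\{-G(I),0\}$ is the key step.

\begin{Pro}\label{Pro:deficit}
There are deterministic partitions $\mathcal P_R$, $R\in\D$, of $(0,1]$ into $R$ intervals of length at most $2/R$, each the union of two intervals of $\mathcal P_{2R}$, with the following property. For $R_0\in\D$ with $2^{20}\le R_0\le k$,
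\[
\sum_{R\in\D,\ R_0\le R\le k}\E\max_{I\in\mathcal P_R}G(I)_-\le C\sqrt k\Big(R_0^{-1/50}+\sum_{M\in\D,\ M\ge\kappa}\sigma_M\Big).
\]
\end{Pro}
\begin{proof}
All scales in this proof belong to $\D$.

\smallskip\noindent\emph{Step 1: the partitions.}
For $L\ge2$ with $L^8\le\kappa$, and $m\le M$, define a measure on $[0,1]$ by
\[
\pi_{m,M}^L(\cdot)=(2pr_mL^3)^{-1}\,\pr\big(V_0^M\in\cdot\ ;\ V_0^m>1\text{ or }|V_0^m-V_0^M|>L^{-3}\big),
\]
taken to be zero if $r_m=0$. It has no atoms. Its mass is at most one, as one sees by using \eqref{eq:cross} at $s=1$, and by integrating \eqref{eq:cross} over $s$ and applying Markov's inequality. By \eqref{eq:sigma}, the measure
\[
\nu_L=\pi^L_{\kappa/L^2,\kappa L}+\sum_m\sigma_m(\pi^L_{m,Lm}+\pi^L_{m,2Lm})
\]
has mass at most some constant $C_0$. Let $\nu$ be Lebesgue measure plus $C_0^{-1}\sum_LL^{-1}\nu_L$. Its mass is at most two. Let $\mathcal P_R$ consist of $R$ intervals of equal $\nu$-measure.

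Fix $R$ and the associated $L,m_0,m_1,m_2$. Every $I\in\mathcal P_R$ satisfies $|I|\le2/R$ and
\begin{equation}\label{eq:far}
\nu_L(I)\le CL/R,\qquad\E(1-w_t^m)f_t^M\le2pr_mL^3\pi^L_{m,M}(I).
\end{equation}
By \eqref{eq:sigma}, \eqref{eq:cross} and the Borel--Cantelli lemma, $f_t^M\to f_t^\infty$ almost surely. Hence $f_t^\infty\ge\chi_t-\sum_{M\ge m_2}\chi_t|f_t^{2M}-f_t^M|$. By \eqref{eq:far},
\[
k|I|-\sum_t\E\chi_t\le2kr_{m_0}L^3\nu_L(I)\le C\sqrt k/L .
\]
With $D_M(I)=\sum_t\chi_t|f_t^{2M}-f_t^M|$, it follows that
\begin{equation}\label{eq:split}
G(I)_-\le C\sqrt k/L+\Big|\sum_t(\chi_t-\E\chi_t)\Big|+\sum_{M\ge m_2}D_M(I).
\end{equation}

\smallskip\noindent\emph{Step 2: scales below $m_2$.}
For $L^7\le M\le m_1$ put $M'=2M$ if $M<m_1$, and $M'=m_2$ if $M=m_1$. Telescoping gives
\begin{align*}
\chi_t=f_t^{L^7}&+\sum_{L^7\le M\le m_1}w_t^{M/L}(f_t^{M'}-f_t^M)\\
&+\sum_{L^7\le M<m_1}(1-w_t^{M/L})f_t^{2M}-\sum_{L^7\le M\le m_1}(1-w_t^{M/L})f_t^M .
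\end{align*}
We sum each term over $t$, center it, and apply Corollary \ref{Cor:conc}(b).

For the first term take $D=1$ and $\ell=L^7$. Its exponential norm is at most $C\{(kL^7/R)^{1/2}+L^7\}\le C\sqrt k/L$.

Next, $w_t^{M/L}(f_t^{M'}-f_t^M)$ is a difference of two indicators. Each is bounded by $w_t^{M/L}$ and has mean at most $2pr_M$. With $m=M/L\ge L^6$ we have $M'\le L^3m\le m^{3/2}$ and $M'|J|\le3m$. So Lemma \ref{Lem:load1}(b) applies, and with $A=4$ it gives
\[
\|S'\|_{\exp}\le C(\sqrt k\,\sigma_ML^{-1/2}+M/L),\qquad\|S''\|_2\le C\sqrt k\,(M/L)^{-2}.
\]
The sums of these bounds over $M$ are at most $C\sqrt kL^{-1/2}$ and $C\sqrt kL^{-12}$, respectively.

For the terms on the second line take $D=1$ and $\ell=2M$. By \eqref{eq:far} and the Cauchy--Schwarz inequality, their exponential norms add up to at most
\begin{multline*}
CL^2\sqrt k\sum_m\sigma_m\{\pi^L_{m,Lm}(I)+\pi^L_{m,2Lm}(I)\}^{1/2}+Cm_1\\
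\le CL^2\{k\nu_L(I)\}^{1/2}+Cm_1\le C\sqrt k/L .
\end{multline*}
Taking the maximum over the $R<(2L)^{20}$ intervals, we conclude that
\begin{equation}\label{eq:small}
\E\max_{I\in\mathcal P_R}\Big|\sum_t(\chi_t-\E\chi_t)\Big|\le C\sqrt k\,(L^{-1/2}\log R+R^{1/2}L^{-12})\le C\sqrt kR^{-1/50}.
\end{equation}

\smallskip\noindent\emph{Step 3: scales above $m_2$.}
We have $\E D_M(I)\le2kr_M\le Ck/M$. For $M>\kappa R^2$ we bound the maximum over $I$ by the sum. These scales contribute at most $C\sqrt k/R$ in total.

Let $m_2\le M\le\kappa R^2$, and consider the nested family
\[
(h_t^1,h_t^2,h_t^3)=(w_t^{m_0},\ \chi_t,\ \chi_t|f_t^{2M}-f_t^M|)
\]
at scales $m_0,m_2,2M$. A load is at most $m_0$, plus a sum of at most $m_2$ variables $w_t^{m_0}$, plus a sum of at most $2M$ variables $\chi_t$. By Lemmas \ref{Lem:load1}(a) and \ref{Lem:load2}, it exceeds
\[
\ell=C(m_1+M/R)
\]
with probability at most $Cpk^{-12}$. Since $\Lambda_i\le3n_i\le6M$, $\sum_in_i\le3nM$ and $M\le k^{5/2}$, we get $\eta\le Ck^{-3}$. Thus $\ell R\eta+\sqrt{R\eta}\le C$. Now apply Corollary \ref{Cor:conc}(c), and use $\ell\ge m_1$, $\ell\ge M/R$ and $kr_M/m_1\le C$ inside the logarithm. This gives
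\[
\E\max_{I\in\mathcal P_R}D_M(I)\le Cm_1\log R+C\frac MR\log\Big(1+\frac{R^2k\sigma_M^2}{M^2}\Big).
\]
There are at most $C\log R$ such scales $M$. Together with \eqref{eq:split} and \eqref{eq:small}, this proves
\[
\E\max_{I\in\mathcal P_R}G(I)_-\le C\sqrt kR^{-1/50}+C\sqrt k\sum_{M\ge\kappa}\sigma_M\,\varphi(R\sqrt k\,\sigma_M/M),
\]
where $\varphi(x)=x^{-1}\log(1+x^2)$ and $\varphi(0)=0$. Finally, sum over $R$ and use $\sup_{x\ge0}\sum_{R\in\D}\varphi(Rx)<\infty$.
\end{proof}

\subsection{Main Results}
\begin{Thm}\label{Thm:max}
Assume $\mathrm{TAS}_2$. There is a constant $C$, depending only on $\Theta$, such that for every set $T$ of $n$ time points and every $0<p\le\bar F(y)$,
\[
\E\sup_{0\le s\le1}|G(s)|\le C\sqrt{np}.
\]
Consequently, for all $x\ge y$,
\[
\E\sup_{z\ge x}\Big|\sum_{t\in T}\{1(X_t>z)-\bar F(z)\}\Big|\le C\{n\bar F(x)\}^{1/2}.
\]
\end{Thm}
\begin{proof}
If $k<2^{20}$, the first expectation is at most $2k\le2^{11}\sqrt k$. Otherwise let $R_0$ be as in Proposition \ref{Pro:deficit}, and put
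\[
\Xi=8+2\sum_{R\in\D,\ R_0\le R\le k}\ \max_{I\in\mathcal P_R}G(I)_- .
\]
A subinterval $(s,s']$ of a member of $\mathcal P_{R_0}$ is a disjoint union of at most two members of each $\mathcal P_R$, $R_0\le R\le k$, and two pieces of length at most $4/k$. Since $G(s)+ks$ is nondecreasing, the increment over each such piece is at least $-4$. Hence
\begin{equation}\label{eq:down}
G(s')-G(s)\ge-\Xi .
\end{equation}
If $s\in(b,b']\in\mathcal P_{R_0}$, this gives $G(b)-\Xi\le G(s)\le G(b')+\Xi$. Take $R_0=2^{20}$. Bound $\E\Xi$ by Proposition \ref{Pro:deficit}, and the values of $G$ at the endpoints by \eqref{eq:var}. This proves the first claim. The second follows from \eqref{eq:sandwich} with $p=\bar F(x)$.
\end{proof}

Now let $T=\{1,\ldots,n\}$ and $p=p_n$. The tail empirical process is
\[
\G_n(s)=(np_n)^{-1/2}\sum_{t=1}^n\{1(U_t\le p_ns)-p_ns\}.
\]

\begin{Thm}\label{Thm:fclt}
Assume $\mathrm{TAS}_2$, $p_n\le\bar F(y)$ and $np_n\to\infty$. Let $0\le\beta<1/2$. Every subsequence has a further subsequence along which
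\[
s^{-\beta}\G_n(s)\Rightarrow s^{-\beta}\G(s)\quad\text{in }\ell^\infty(0,1],
\]
where $\G$ is a centered Gaussian process with continuous paths. If the limits
\[
\Gamma_j(s,s')=\lim_{n\to\infty}p_n^{-1}\mathrm{cov}\{1(U_0\le p_ns),1(U_j\le p_ns')\},\qquad j\in\mathbb Z,
\]
exist, then the whole sequence converges, and $\G$ has covariance $\Gamma=\sum_{j\in\mathbb Z}\Gamma_j$.
\end{Thm}
\begin{proof}
\emph{Finite-dimensional distributions.}
Let $Y_t=\sum_{a=1}^dc_a1(V_t\le s_{a,n})$, with fixed coefficients $c_a$ and arbitrary points $s_{a,n}\in[0,1]$. In this paragraph constants may depend on the $c_a$. Put $Y_t^{(m)}=\E(Y_t\mid e_t,\ldots,e_{t-m})$ and $\varepsilon_m=\sum_{j>m}\theta(j)$. As in \eqref{eq:cross}, $\|Y_t-Y_t^{(m)}\|_2^2\le Cp\varepsilon_m$. Hence \eqref{eq:ES} gives
\[
k^{-1/2}\Big\|\sum_t(Y_t-Y_t^{(m)})\Big\|_2\le C\sum_j\min\{\theta(j),\varepsilon_m\}^{1/2},
\]
which tends to zero as $m\to\infty$, uniformly in $n$. For fixed $m$, the variables $k^{-1/2}(Y_t^{(m)}-\E Y_t)$ are $m$-dependent, are bounded by $Ck^{-1/2}\to0$, and have a bounded sum of variances. By \citet{Orey}, the row sums of such an array are asymptotically normal, possibly with variance zero, along any subsequence on which their variances converge. It follows that $(\G_n(s_{a,n}))_{a\le d}$ is tight, that all its subsequential limits are centered Gaussian, and that the covariances converge along with the laws.

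\smallskip\noindent\emph{Equicontinuity.}
Fix $R_0\in\D$ with $R_0\ge2^{20}$. Since $\kappa\to\infty$, Proposition \ref{Pro:deficit} and \eqref{eq:sigma} give $\limsup_nk^{-1/2}\E\Xi\le CR_0^{-1/50}$. Let $\Upsilon_\pm=\max_{I\in\mathcal P_{R_0}}\G_n(I)_\pm$, so that $\Upsilon_-\le k^{-1/2}\Xi$. The subsequential limits of the vector $(\G_n(I))_{I\in\mathcal P_{R_0}}$ are centered Gaussian, hence symmetric. Along such a subsequence $\Upsilon_+$ and $\Upsilon_-$ have the same limit law. By Fatou's lemma and Markov's inequality,
\[
\limsup_n\pr(\Upsilon_+\ge\varepsilon)\le CR_0^{-1/50}/\varepsilon .
\]
By \eqref{eq:down}, the oscillation of $\G_n$ on the closure of a member of $\mathcal P_{R_0}$ is at most $\Upsilon_++2k^{-1/2}\Xi$. Therefore
\[
\sup_{|s-s'|\le\delta}|\G_n(s)-\G_n(s')|\le2\Upsilon_++4k^{-1/2}\Xi+\max_{|b-b'|\le\delta}|\G_n(b)-\G_n(b')|,
\]
where $b,b'$ range over the $R_0+1$ endpoints of the partition. By \eqref{eq:var}, the last term tends to zero in $L^2$ as $\delta\to0$, uniformly in $n$. Letting $n\to\infty$, then $\delta\to0$ and then $R_0\to\infty$ proves asymptotic equicontinuity. This gives the first assertion for $\beta=0$.

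\smallskip\noindent\emph{Weights and covariance.}
Theorem \ref{Thm:max}, with $2^{-l}p_n$ in place of $p$, gives $\E\sup_{s\le2^{-l}}|\G_n(s)|\le C2^{-l/2}$. Summing over $l$ shows that
\begin{equation}\label{eq:weight}
\sup_n\E\sup_{0<s\le\delta}s^{-\beta}|\G_n(s)|=O(\delta^{1/2-\beta}),
\end{equation}
which extends the convergence to every $\beta<1/2$. Finally, decompose the two indicators into martingale differences with respect to the innovations. Their covariance at lag $j$ is then seen to be at most $2p_n\sum_i\{\theta(i)\theta(i+|j|)\}^{1/2}$ in absolute value. This bound is summable in $j$, so dominated convergence identifies $\Gamma$.
\end{proof}

\begin{Rem}
The limits $\Gamma_j$ exist when $p_n$ is constant. Taking $y=-\infty$ and $p_n=1$ gives Donsker's theorem. For the unweighted statements with $p=1$, the proof uses \eqref{eq:tasU} only without the factor $v$. Thus Donsker's theorem holds for every process \eqref{eq:model} that satisfies
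\[
\sum_{j\ge0}\ \sup_z\|1(X_j>z)-1(X_j^*>z)\|_2<\infty .
\]
\end{Rem}

\begin{Rem}
The proof of Theorem \ref{Thm:max} uses neither causality nor the order of $\mathbb Z$. It applies without change to random fields $X_t=g((e_{t-j})_{j\in\mathbb Z^d})$ and arbitrary finite sets $T\subset\mathbb Z^d$, with $\Theta$ summed over $\mathbb Z^d$. In Theorem \ref{Thm:fclt} the function $g$ may depend on $n$, provided that \eqref{eq:tasU} holds for $v\le p_n$ with one fixed sequence $\theta$.
\end{Rem}

\section{Sharpness of the Condition}\label{sec:sharp}
Our theorems apply when $\theta_y(j)=O\{j^{-2}(\log j)^{-b}\}$ with $b>2$. The next result shows that both fail for $b<2$. In particular, $\mathrm{TAS}_2$ cannot be replaced by $\mathrm{TAS}_q$ for any $q<2$.

\begin{Pro}
Let $0<b<2$, $\vartheta_j=j^{-2}(\log j)^{-b}$ and $p_n=1/\log\log n$. There is a process \eqref{eq:model} with uniform marginal distribution and $\theta_{-\infty}(j)\le2\vartheta_j$ for $j\ge2$, for which $\sup_s|\G_n(s)|$ is not bounded in probability.
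\end{Pro}
\begin{proof}
We let a rare innovation attract nearby later observations to a common value. Choose large integers $n_l$ with $n_{l+1}\ge n_l^2$ and $q:=\sum_ln_l^{-1/2}\log n_l\le1/100$. The sets of lags $\mathcal L_l=(\sqrt{n_l},n_l/2]\cap\mathbb Z$ are disjoint. Let $e_t=(\xi_t,(\beta_{t,l},Z_{t,l})_{l\ge1})$ have independent components, where $\xi_t$ is uniform on $[0,1]$, $\beta_{t,l}$ is Bernoulli with mean $1/n_l$, and $Z_{t,l}$ is uniform on $(p_{n_l}/2,p_{n_l}]$.

For $j\in\mathcal L_l$ write $n=n_l$ and $p=p_n$. Cut $(p/2,p]$ into $N_j=\lceil(n\vartheta_j)^{-1/2}\rceil$ cells of length $d_j=p/(2N_j)$. If $\beta_{t,l}=1$, let $\phi_j(\cdot,e_t)$ send the cell containing $Z_{t,l}$ to the point $Z_{t,l}$, and fix all other points. In all other cases, and at all other lags, $\phi_j$ is the identity. Each map is nondecreasing, and sends an independent uniform variable to a uniform variable. It moves a given point with probability at most $1/(nN_j)\le1/(j\sqrt n)$, and these bounds sum to at most $q$.

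Starting from $\xi_t$, apply $\phi_1(\cdot,e_{t-1}),\phi_2(\cdot,e_{t-2}),\ldots$ in turn. By the Borel--Cantelli lemma the result is eventually constant. Its final value $U_t$ is uniform, and we set $X_t=1-U_t$.

To bound $\pr(U_j\le v<U_j^*)$, it suffices to stop the composition at a finite lag beyond $j$. The maps after the $j$-th pull $[0,v]$ back to an initial interval of random length $v'$, with $\E v'=v$. Given $v'$, the $j$-th map carries its uniform input across $v'$ with probability at most
\[
1(v'\ge p/2)\,d_j/(nN_j)\le v'\vartheta_j .
\]
Such a crossing must occur for $e_0$ or for its copy. Hence $\pr(U_j\le v<U_j^*)\le2v\vartheta_j$.

Now let $n=n_l$ be large, and put $\lambda=\sum_{j\in\mathcal L_l}d_j\asymp p\sqrt n(\log n)^{1-b/2}$. Call $(s,j)$ a hit if $0\le s\le n/2$, $j\in\mathcal L_l$, $\beta_{s,l}=1$, and $\xi_{s+j}$ lies in the same cell as $Z_{s,l}$ at lag $j$. With probability at least $1/3$, some $s$ in this range has $\beta_{s,l}=1$. For the first such $s$, the number of hits is conditionally a sum of independent indicators with mean $\lambda$. It therefore exceeds $\lambda/2$ with probability tending to one.

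Given $(\xi_{s+j},e_s)$, a hit fails to give $U_{s+j}=Z_{s,l}$ with probability at most $q$. So the expected total number of failed hits is at most $q\lambda$, and it exceeds $\lambda/4$ with probability at most $4q$. Thus, with probability at least $1/4$, the process $\G_n$ has a jump of size at least $\lambda/(4\sqrt{np})$. This size tends to infinity.
\end{proof}

\section{Application: Inference for Tails}\label{sec:app}
In this section we assume $\mathrm{TAS}_2$, and let $k=k_n$ be integers with $k\to\infty$ and $p=k/n\to0$. Using $2p$ in Theorem \ref{Thm:fclt} gives its conclusions on $(0,2]$. Let $V_{(1)}\le\cdots\le V_{(n)}$ be the ordered values of $V_1,\ldots,V_n$, and let $Q(u)=\inf\{x:\bar F(x)\le u\}$. The $i$-th largest observation is $Q(pV_{(i)})$ almost surely.

\subsection{High Quantiles}
\begin{Cor}\label{Cor:quantile}
We have, in probability,
\[
\sup_{0<s\le3/2}\big|\sqrt k\,(V_{(\lceil ks\rceil)}-s)+\G_n(s)\big|\to0 .
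\]
\end{Cor}
\begin{proof}
With probability tending to one, all the values $v=V_{(\lceil ks\rceil)}$ are at most $2$. Counting the observations below $v$ gives $-\G_n(v)\le\sqrt k(v-s)\le-\G_n(v-)$. Hence $v-s\to0$ uniformly in probability, and asymptotic equicontinuity completes the proof.
\end{proof}

This Bahadur representation is uniform over the tail and needs no conditional density. Unlike that of \citet{ZWG}, it gives no rate for the remainder and does not cover regression.

\subsection{Tail Index Estimation}
The Hill estimator is $\hat\gamma=k^{-1}\sum_{i=1}^k\log\{Q(pV_{(i)})/Q(pV_{(k+1)})\}$.

\begin{Cor}
Suppose that the limits $\Gamma_j(s,s')$ exist as $p\downarrow0$ for all $s,s'>0$. Suppose also that $Q$ is positive near zero and that, for some $\gamma>0$, the bias condition
\[
\sup_{0<s\le2}s^{1/2}\big|\log\{Q(ps)/Q(p)\}+\gamma\log s\big|=o(k^{-1/2})
\]
holds. Then $\sqrt k(\hat\gamma-\gamma)\Rightarrow N\{0,\gamma^2\Gamma(1,1)\}$.
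\end{Cor}
\begin{proof}
Put $v=V_{(k+1)}$. Corollary \ref{Cor:quantile} gives $\sqrt k(v-1)=-\G_n(1)+o_p(1)$. The variable $k^{-1}\sum_tV_t^{-1/2}1(V_t\le2)$ has bounded mean. So, up to an error $o_p(k^{-1/2})$, the ratio $\hat\gamma/\gamma$ equals
\[
k^{-1}\sum_{i\le k}\log(v/V_{(i)})=v+k^{-1/2}\int_0^v\G_n(s)\,\frac{ds}s .
\]
By Theorem \ref{Thm:fclt} with $\beta=1/4$,
\[
\sqrt k(\hat\gamma/\gamma-1)\Rightarrow\int_0^1\G(s)\,\frac{ds}s-\G(1).
\]
The function $\Gamma$ is homogeneous of degree one. The variance of the integral is therefore $2\int_0^1\Gamma(1,s)s^{-1}ds$, which is twice its covariance with $\G(1)$. Hence the limit has variance $\Gamma(1,1)$.
\end{proof}

\subsection{Linear Processes and Related Models}
Theorems \ref{Thm:max} and \ref{Thm:fclt} apply to every model for which \citet{BZ} verified $\mathrm{TAS}_2$. Suppose that the innovations have tail index $\alpha$ and that the coefficients are of order $j^{-\zeta}$. Under their distributional assumptions, this covers linear processes and their stochastic volatility extensions when $\zeta>\max(2,1+2/\alpha)$, and moving maxima when $\zeta>2/\alpha$. It also covers their monotone transforms, including the integer-valued ones. The lower bounds on the growth of the threshold that they found necessary in the $\beta$-mixing approach are not needed here.

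\section{Conclusion}\label{sec:end}
The condition $\mathrm{TAS}_2$ is checked for one lag and one threshold at a time, yet it controls the tail empirical process uniformly and at the rate for independent data. Once it has been verified for a model, the standard tail estimators need no further assumption on the strength of the dependence. We have not tried to optimize how the constant in Theorem \ref{Thm:max} depends on $\Theta$. The one-sided chaining uses the order of the real line, and the corresponding question for multivariate tails remains open.

\end{document}
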